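# DeeperSqueeze: The Exact Limit of Error Compensation in Decentralized Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In DeepSqueeze (Tang et al., 2019), each worker compresses its model plus its latest compression error. We ask how accurately the workers can average their models if all past errors may be fed back in the best linear way. For compressors of relative error $\alpha$ and networks of a given spectral gap, the optimal error after $T$ rounds is
$$\exp\Big(-(1+o(1))\sqrt{T\log T\,\log(1/\alpha)}\Big).$$
On one known network it is $\alpha^{(1+o(1))T/D}$, where $D$ is the number of distinct nonzero Laplacian eigenvalues. The rule of DeepSqueeze itself cannot beat order $1/T$, and we give a counterexample to its convergence theorem. An explicit higher-order rule attains the optimal order of the exponent and restores linear speedup for SGD.

## 1 Introduction

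The problem studied here is the communication step of decentralized training. Each of $n$ workers holds a vector $\boldsymbol x_0^{(i)}\in\mathbb R^N$, and all of them want
$$\overline{\boldsymbol x}=\frac1n\sum_{i=1}^n\boldsymbol x_0^{(i)}.$$
They exchange compressed messages over a network with weight matrix $W$. With its gradient steps removed, DeepSqueeze runs
$$\begin{aligned}
\boldsymbol q^{(i)}&\gets C[\boldsymbol x^{(i)}+\boldsymbol\delta^{(i)}]&&\text{(message)}\\
\boldsymbol\delta^{(i)}&\gets \boldsymbol x^{(i)}+\boldsymbol\delta^{(i)}-\boldsymbol q^{(i)}&&\text{(stored error)}\\
\boldsymbol x^{(i)}&\gets\boldsymbol x^{(i)}+\eta\textstyle\sum_jW_{ij}(\boldsymbol q^{(j)}-\boldsymbol q^{(i)})&&\text{(averaging).}
\end{aligned}$$

Tang et al. (2019, Section 4.2) observe that feeding back one error damps each old error by an extra factor $\eta(W-I)$. On this basis they rank their method above those that compress model differences. A worker could also feed back two errors, or all of them, with any weights. *How much accuracy can error compensation buy?*

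**Our Contribution:**

- We find the optimal rate over all linear compensation rules, averaging schedules and linear outputs, including the constant in the exponent (Theorem 1). It is superpolynomial but not linear.
- On a fixed network we find the optimal linear rate, which is $\alpha^{1/D}$ (Theorem 2).
- We show that the rule of DeepSqueeze has error $\Omega(1/T)$ and that its convergence theorem is false (Proposition 1).
- We give an explicit rule that stores $m+1$ error vectors and has error $O((\log T/T)^m)$. It yields linear speedup for nonconvex SGD (Theorem 3 and Corollary 1).

**Notations and definitions**

- $\mathbf 1$ is an all-ones vector, and $J=\mathbf 1\mathbf 1^\top/n$.
- $\mathcal L=I-W$ is the Laplacian. Its smallest nonzero eigenvalue is the *spectral gap*.
- $\ell=\log(1/\alpha)$, with natural logarithms throughout.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

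Section 2 reviews earlier work, Section 3 gives the explicit algorithm, and Section 4 states the results. All proofs are in the supplementary material.

## 2 Related Work

### 2.1 Compressing Differences

CHOCO-Gossip (Koloskova et al., 2019) compresses the difference between a model and a public replica, and converges linearly. Yang et al. (2026) accelerate it, and Nassif et al. (2024) combine difference compression with error feedback. These methods lie outside our class. Theorem 1 shows that no compensation rule can match their linear convergence over all networks of a given gap.

### 2.2 Compressing the Model

Aysal et al. (2008) and Kar and Moura (2010) send dithered models. Censi and Murray (2009) add a feedback term and obtain a small, nonzero error. Zheng and Al-Naffouri (2024) optimize error-feedback weights for graph filters.

The best guarantee we know without persistent replicas comes from resending the model at each gossip step with the repeated compression of Huang et al. (2022). Taking $\sqrt T$ steps of $\sqrt T$ rounds gives error $\exp(-c\sqrt T)$. We improve this exponent by a factor of order $\sqrt{\log T}$. We know of no earlier lower bound over compensation rules for gossip.

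### 2.3 Error-Compensated SGD

Error compensation for SGD goes back to Seide et al. (2014), and Tang et al. (2021) feed back two past errors. Berg Thomsen et al. (2025) analyze two fixed rules tightly. Liu et al. (2020) observe in the centralized case that the compression error persists when the compressed signal does not vanish. These works do not optimize the rule over a network.

### 2.4 Noise Shaping

Higher-order compensation is known in signal processing as $\Sigma\Delta$ quantization (Güntürk, 2003; Krahmer et al., 2012). We borrow several ideas:

- Triangular noise-transfer matrices, and matching their zeros to exponential output weights, appear in Chou and Güntürk (2016).
- Obtaining feedback weights from a Cholesky factor is the idea behind GPTQ and LDLQ (Frantar et al., 2023; Chee et al., 2023).
- Our determinant budget is a finite-horizon relative of the noise-shaping theorem of Gerzon and Craven (1989).
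- Our hard compressor imitates the Gaussian test channel of rate–distortion theory, and our Möbius transform is standard in robust control.

## 3 Algorithm

Let $r=(1-\alpha)/3$. Choose an order $m\ge1$ and a number $0<p\le r/(4m)$. With $u=(1+z)/(1-z)$, define
$$b(z)=\frac1{1+ru}\Big(\frac{1-pu}{1+pu}\Big)^m,\qquad \beta=b(0),\qquad a(z)=\frac{\beta-b(z)}{\beta(1-\beta b(z))}=\sum_{j\ge1}a_jz^j .$$
Put $\theta=(1-p)/(1+p)$. The output weights are
$$h_t=\binom{t+m-1}{m-1}(1-\theta)^m\theta^t\quad(t<T),\qquad h_T=1-\sum_{t<T}h_t .$$

> **Algorithm 1: DeeperSqueeze (on worker $i$)**
>
> Set $\eta=r/24$. For $t=0,\dots,T-1$:
> 1. **Compensate:** $\boldsymbol v_t^{(i)}=\boldsymbol x_t^{(i)}+\sum_{j=1}^ta_j\boldsymbol\delta_{t-j}^{(i)}$.
> 2. **Compress:** $\boldsymbol q_t^{(i)}=C[\boldsymbol v_t^{(i)}]$ and $\boldsymbol\delta_t^{(i)}=\boldsymbol v_t^{(i)}-\boldsymbol q_t^{(i)}$.
> 3. **Communicate:** exchange $\boldsymbol q_t^{(i)}$ with the neighbors.
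> 4. **Average:** $\boldsymbol x_{t+1}^{(i)}=\boldsymbol x_t^{(i)}+\eta\sum_jW_{ij}(\boldsymbol q_t^{(j)}-\boldsymbol q_t^{(i)})$.
>
> **Output** $\sum_{t=0}^Th_t\boldsymbol x_t^{(i)}$.

Only step 1 and the output differ from DeepSqueeze. Since $a(z)$ is rational of degree $m+1$, step 1 is a linear recursion on $m+1$ stored vectors.

## 4 Theoretical Analysis

### 4.1 Mathematical formulation

Collect the workers' vectors as the columns of $N\times n$ matrices. An *error-compensated scheme* runs, for $0\le t<T$,
$$X_t=X_0-\sum_{s<t}F_{ts}Q_s\mathcal L,\qquad V_t=X_t+\sum_{s<t}A_{ts}\Delta_s,\qquad Q_t=C[V_t],\qquad\Delta_t=V_t-Q_t .$$
It outputs
$$Y=c_0X_0-\sum_{t<T}k_tQ_t\mathcal L+\sum_{t<T}k'_t\Delta_t .$$
The matrices $A$ and $F$ are strictly lower triangular. All coefficients are real numbers fixed in advance, and the only bound on them is $|F_{ts}|\le\Gamma$ for a constant $\Gamma\ge1$.

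The class allows compensation of any order, unlimited memory, momentum in the averaging step, and any weighted sum of iterates as output. We call a scheme *plain* if $F_{ts}=\eta_s\in[0,1/2]$ for $s<t$, so that $X_{t+1}=X_t-\eta_tQ_t\mathcal L$. DeepSqueeze has constant $\eta_t$, and its only nonzero compensation weights are $A_{t,t-1}=1$.

**Assumption 1.**

1. **Network:** $W$ is symmetric and doubly stochastic, $n\ge2$, and $0$ is a simple eigenvalue of $\mathcal L$.
2. **Compression:** given the past, $\mathbb E\|C[\boldsymbol v]-\boldsymbol v\|^2\le\alpha^2\|\boldsymbol v\|^2$, where $0<\alpha<1$. The operator may depend on the worker and the round, and workers may share randomness.

The error of a scheme $\mathcal S$ on $W$ is
$$\operatorname{err}(\mathcal S,W)=\sup_{N,\;X_0\ne0,\;C}\frac{(\mathbb E\|Y-X_0J\|_F^2)^{1/2}}{\|X_0\|_F}.$$

A *mode* is the component of one row along one vector of an orthonormal eigenbasis of $\mathcal L$. In a mode with eigenvalue $\mu\in[0,2]$, the histories are vectors $\boldsymbol x,\boldsymbol v,\boldsymbol q,\boldsymbol\delta\in\mathbb R^T$. Put $G=I-A$ and $\boldsymbol\nu=G\boldsymbol\delta$. Then $\boldsymbol q=\boldsymbol x-\boldsymbol\nu$ and $\boldsymbol x=x_0\mathbf 1-\mu F\boldsymbol q$, so the output is
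$$y=\big(c_0-\boldsymbol w(\mu)^\top\mathbf 1\big)x_0+\boldsymbol w(\mu)^\top\boldsymbol\nu+\boldsymbol k'^\top\boldsymbol\delta,\qquad \boldsymbol w(\mu)=\mu(I+\mu F^\top)^{-1}\boldsymbol k.\tag{1}$$

### 4.2 Why one stored error is not enough

Every message contains the model, so the compression errors need not shrink as the workers come to agree.

**Proposition 1.**

(a) *Every scheme with the matrix $A$ of DeepSqueeze has $\operatorname{err}(\mathcal S,W)\ge\alpha/(4\sqrt n\,T)$.*

(b) *Run DeepSqueeze from $0$ on two workers with $W=J$. Give both the exact gradient $f'(x)=x-1+\frac12|x-1|$. Let $C[v]$ be $0$ with probability $\alpha^2$ and $v$ otherwise, independently at each call. For every fixed learning rate $\gamma>0$ and every $\eta>0$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E f'(\overline x_t)^2>0 .$$

Theorem 1 of Tang et al. (2019) predicts $O(1/T)$ in (b) for small $\gamma$ and $\eta$. The proof of their Lemma 4 begins with an inequality of the form $\mathbb E\|\Delta_t\mathcal L\|_F^2\le\alpha^2\mathbb E\|V_t\mathcal L\|_F^2$. This does not follow from the compression assumption: when the workers agree, its right side vanishes but its left side need not.

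A heuristic count shows what more memory can do. By (1), the workers must cancel $\boldsymbol w(\mu)^\top\boldsymbol\nu$ for all eigenvalues at once. With slowly varying output weights, the $j$-th direction spanned by the $\boldsymbol w(\mu)$ has size about $T^{-j/2}$. Accuracy $e^{-\Lambda}$ then costs $\sum_j(\Lambda-\frac j2\log T)_+\approx\Lambda^2/\log T$ nats, and each round supplies $\ell$. The main theorem confirms this count.

**Theorem 1.** *Fix $\alpha,\rho\in(0,1)$ and $\Gamma\ge1$. As $T\to\infty$,*
$$\inf_{\mathcal S}\ \sup_{W:\ \mathrm{gap}\ge\rho}\operatorname{err}(\mathcal S,W)=\exp\left(-\Big(1+O\Big(\frac{\log\log T}{\log T}\Big)\Big)\sqrt{T\log T\,\log(1/\alpha)}\right).$$
*The upper bound is attained by a plain scheme that outputs a convex combination of its iterates. The lower bound holds on one network with $O(\sqrt T)$ workers, even for schemes designed for that network.*

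**Theorem 2.** *Fix $\alpha$, $\Gamma$ and $W$, and let $\mathcal L$ have $D$ distinct nonzero eigenvalues. Then*
$$\lim_{T\to\infty}\Big(\inf_{\mathcal S}\operatorname{err}(\mathcal S,W)\Big)^{1/T}=\alpha^{1/D}.$$

The schemes attaining these constants come from a fixed-point argument and store all past errors. Algorithm 1 gives up the sharp constant in exchange for an explicit bound.

**Theorem 3.** *For every $T\ge1$ and every network of gap at least $\rho$, Algorithm 1 preserves the average exactly and satisfies*
$$\operatorname{err}\le\Big(\frac{53p}{r\rho}\Big)^m+\frac{5\sqrt T}{r}\,2^me^{-pT}.$$

Three parameter choices are useful:

- For fixed $m$ and large $T$, taking $p=(m+1)\log T/T$ gives error $O((\log T/T)^m)$.
- Taking $m=\lceil\sqrt{T/\log T}\rceil$ and $p=r/(4m)$ gives error $\exp(-\Omega(\sqrt{T\log T}))$.
- Taking $m=\lceil\log(2/\epsilon)\rceil$ and $p=r\min\{1/(4m),\rho/150\}$ gives error at most $\epsilon\le1/5$ within $\tau(\epsilon)$ rounds, where
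$$\tau(\epsilon)=O\Big(\frac{\log(1/\epsilon)+1/\rho}{1-\alpha}\,\log\frac1{\epsilon\rho(1-\alpha)}\Big).$$

For training we alternate minibatch steps with averaging, as in Lu and De Sa (2021).

**Corollary 1.** *Let $f=\frac1n\sum_if_i$, where each $f_i$ has an $L$-Lipschitz gradient and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$. Let the stochastic gradients be independent and unbiased with variance at most $\sigma^2$, and let $f(0)-\inf f\le f_0$. Set*
$$\tau=\tau\big(1/(5T^2)\big),\qquad B=\max\Big\{\tau,\big\lceil\sigma\sqrt{T/(nLf_0)}\big\rceil\Big\},\qquad M=\lfloor T/B\rfloor,$$
*and suppose $M\ge1$. From $0$, repeat $M$ times a local step of size $1/L$ with batch size $B$, followed by $\tau$ rounds of Algorithm 1. Each worker uses at most $T$ samples and $T$ rounds, and*
$$\frac1M\sum_{j<M}\mathbb E\|\nabla f(\overline{\boldsymbol x}^{j})\|^2\lesssim\sigma\sqrt{\frac{Lf_0}{nT}}+\frac{Lf_0\tau}{T}+\frac{\sigma^2+\zeta^2}{T^2}.$$

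These results have the following consequences.

**Separation from difference compression.** Over networks of a fixed gap, accuracy $\epsilon$ takes
$$(1+o(1))\frac{\log^2(1/\epsilon)}{2\log(1/\alpha)\log\log(1/\epsilon)}$$
rounds with optimal compensation. CHOCO-Gossip takes $O(\log(1/\epsilon))$. At high accuracy, this reverses the ranking proposed by Tang et al. (2019).

**The spectral gap drops out.** Neither leading term involves $\rho$. Exact gossip can finish in $D$ steps (see Hendrickx et al., 2014), and Theorem 2 says that under error compensation each distinct eigenvalue costs a full $\log(1/\epsilon)/\ell$ rounds.

**Linear speedup.** The leading term $1/\sqrt{nT}$ claimed for DeepSqueeze is attainable by error compensation, for every $\alpha<1$ and without bounded gradients.

## 5 Conclusion

Error compensation can average far more accurately than its one-step form does, and Theorems 1 and 2 give its exact limits. Our lower bounds concern linear rules whose coefficients are common to all workers, and they are worst-case over Assumption 1. They leave open whether a rule tailored to one compressor, such as top-$k$, can do better. We have not evaluated Algorithm 1 experimentally.

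# Supplementary Material

## Preliminaries

We use the following standard facts.

- **(P1)** Let $U,U'\in\mathbb R^{d\times m}$ with $m\le d$, and let $H\succeq0$. Then $\det(U^\top HU)$ is at least $\det(U^\top U)$ times the product of the $m$ smallest eigenvalues of $H$. Also, $\det(U'^\top U)^2$ is at most $\det(U^\top U)$ times the product of the squared column norms of $U'$. These follow from the Cauchy–Binet formula and Hadamard's inequality.
- **(P2)** We have $\det(I+\sum_j\boldsymbol z_j\boldsymbol z_j^\top)\le\prod_j(1+\|\boldsymbol z_j\|^2)$. For $H\succeq I$ and $H'\succeq0$, concavity gives $\log\det(H+H')\le\log\det H+\operatorname{tr}H'$.
- **(P3)** Every $H\succeq I$ factors uniquely as $P^\top P$ with $P$ lower triangular and $P_{tt}>0$. The *pivots* $d_t=P_{tt}^2$ are continuous in $H$, satisfy $1\le d_t\le H_{tt}$, and multiply to $\det H$.
- **(P4)** Lower triangular Toeplitz matrices multiply like their generating series. If the series is analytic on the closed unit disc, the matrix norm is at most its maximum modulus on the circle.

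For a quantity defined in every mode, $[\![\cdot]\!]$ is the square root of its expected squared norm summed over all modes. Assumption 1 gives $[\![\boldsymbol\delta]\!]\le\alpha[\![\boldsymbol v]\!]$, and both are finite by induction on $t$.

## The key lemma for the lower bounds

**Lemma 1.** *Let $\mu_0,\dots,\mu_{m-1}$ be distinct nonzero eigenvalues of $\mathcal L$, with $1\le m\le T$. Put*
$$\pi_{jl}=\prod_{i\le j,\ i\ne l}\big(\mu_i^{-1}-\mu_l^{-1}\big)^{-1},\qquad\Theta=\Big(1+\max_j\mu_j^{-1}\Big)^m\max_{j<m}\sum_{l\le j}|\pi_{jl}| .$$
*Every scheme satisfies*
$$\operatorname{err}(\mathcal S,W)\ge\frac{\alpha^{T/m}}{4e^{m+1}\Theta\sqrt n\,T}\Big(\frac m{\Gamma T}\Big)^{(m-1)/2}.$$

The proof shows that compensation can shrink volumes by little more than $\alpha^T$, while correct averaging forces the vectors $\boldsymbol w(\mu_j)$ to span a large volume.

*Proof.* Fix $\epsilon>\operatorname{err}(\mathcal S,W)$ and put $\omega=2\Theta\epsilon\sqrt{nT}$. With the identity compressor, (1) gives $|c_0-1|\le\epsilon$ and $|c_0-\boldsymbol w(\mu_j)^\top\mathbf 1|\le\epsilon$. Hence
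$$|\boldsymbol w(\mu_j)^\top\mathbf 1-1|\le2\epsilon.\tag{2}$$

**Step 1: a hard compressor.** Let $N=3$ and start every worker at $(1,0,0)$. Let $\chi$ be an eigenvector for $\mu_j$ with $\|\chi\|_\infty=1$, and let $\tilde\alpha^2=\alpha^2/(1+1/T)$. Worker $i$ compresses an input $(v',v,v'')$ with error $(0,\delta,\chi_i\delta/\sqrt T)$, where
$$\delta=\tilde\alpha^2v+\xi\,\tilde\alpha\sqrt{v'^2+(1-\tilde\alpha^2)v^2}.$$
Here $\xi$ is a fair sign, fresh in each round and common to all workers. Since $\mathbb E\delta^2=\tilde\alpha^2(v'^2+v^2)$, Assumption 1 holds.

By induction, all workers agree in the first two coordinates, where their inputs are $v'_t=1$ and $v_t=(A\boldsymbol\delta)_t$. So the sequence $\boldsymbol\delta$ is the same for every worker and every $j$. Let $\boldsymbol\nu=G\boldsymbol\delta$ and $\Sigma=\mathbb E\boldsymbol\nu\boldsymbol\nu^\top$.

By (1), the second and third rows of $Y$ are $(\boldsymbol k'^\top\boldsymbol\delta)\mathbf 1^\top$ and $T^{-1/2}(\boldsymbol w(\mu_j)^\top\boldsymbol\nu+\boldsymbol k'^\top\boldsymbol\delta)\chi^\top$. Each has root mean square norm at most $\epsilon\sqrt n$, and $\|\chi\|\ge1$. The triangle inequality gives
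$$\|\Sigma^{1/2}\boldsymbol w(\mu_j)\|\le2\epsilon\sqrt{nT}.\tag{3}$$

**Step 2: the noise keeps its volume.** Let $\psi_t^2=1+(1-\tilde\alpha^2)\mathbb Ev_t^2\ge1$ and $\Psi=\operatorname{diag}(\psi_t)$. We have
$$\nu_t=-(1-\tilde\alpha^2)v_t+\xi_t\tilde\alpha\sqrt{1+(1-\tilde\alpha^2)v_t^2}.$$
The second term is orthogonal to every function of the past and has second moment $\tilde\alpha^2\psi_t^2$. Gram–Schmidt therefore gives $\det\Sigma\ge\prod_t\tilde\alpha^2\psi_t^2$. Also $\mathbb E\nu_t^2=\tilde\alpha^2+(1-\tilde\alpha^2)\mathbb Ev_t^2\le\psi_t^2$.

Thus the matrix $(\Psi^{-1}\Sigma\Psi^{-1})\oplus I_m$ has trace at most $T+m$ and determinant at least $\tilde\alpha^{2T}\ge\alpha^{2T}/e$. By AM–GM, its $T$ largest eigenvalues multiply to at most $e^m$. Its $m$ smallest therefore multiply to at least $\alpha^{2T}e^{-m-1}$.

For any $U\in\mathbb R^{T\times m}$, apply (P1) to $\begin{bmatrix}\Psi U\\ \omega I\end{bmatrix}$ and use $\Psi^2\succeq I$. This gives
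$$\det(\omega^2I+U^\top\Sigma U)\ge\alpha^{2T}e^{-m-1}\det(\omega^2I+U^\top U).\tag{4}$$

**Step 3: averaging needs volume.** Let $U$ have the columns
$$\boldsymbol u_j=\prod_{l\le j}(\mu_l^{-1}I+F^\top)^{-1}\boldsymbol k=\sum_{l\le j}\pi_{jl}\boldsymbol w(\mu_l),\qquad0\le j<m.$$
The second equality is a partial fraction expansion, in which $\sum_l\pi_{jl}=1_{j=0}$. By (3), $\boldsymbol u_j^\top\Sigma\boldsymbol u_j\le\omega^2$. Hadamard's inequality then bounds the left side of (4) by $(2\omega^2)^m$.

Let $M_{ij}=(F^i\mathbf 1)^\top\boldsymbol u_j$ for $0\le i,j<m$. For $j\ge1$ we have $F^\top\boldsymbol u_j=\boldsymbol u_{j-1}-\boldsymbol u_j/\mu_j$, so
$$M_{i+1,j}=M_{i,j-1}-M_{ij}/\mu_j .$$
By (2), $|M_{0j}-1_{j=0}|\le2\epsilon\sum_l|\pi_{jl}|$. Each step in $i$ multiplies the largest such deviation by at most $1+\max_j\mu_j^{-1}$. Hence $|M_{ij}-1_{i=j}|\le2\Theta\epsilon$ whenever $j\ge i$.

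Let $E$ be the upper triangular part of $M-I$, including the diagonal. Then $M-E$ is unit lower triangular, and
$$M-E=U'^\top\begin{bmatrix}U\\ \omega I\end{bmatrix},$$
where column $i$ of $U'$ stacks $F^i\mathbf 1$ on the transposed $i$-th row of $-E/\omega$.

Each entry of $F^i\mathbf 1$ has modulus at most $\Gamma^i\binom Ti\le e^m(\Gamma T/m)^i$, because $m^i/i!\le e^m$. Each row of $E/\omega$ has norm at most $1$. So column $i$ of $U'$ has squared norm at most $2Te^{2m}(\Gamma T/m)^{2i}$. Since $\det(M-E)=1$, (P1) gives
$$\det(\omega^2I+U^\top U)\ge(2Te^{2m})^{-m}\Big(\frac m{\Gamma T}\Big)^{m(m-1)}.$$
Insert both bounds in (4) and take $2m$-th roots:
$$\omega\ge\frac{\alpha^{T/m}}{2e^{m+1}\sqrt T}\Big(\frac m{\Gamma T}\Big)^{(m-1)/2}.$$
Letting $\epsilon$ decrease to $\operatorname{err}(\mathcal S,W)$ proves the lemma. ∎

## The lemmas for the upper bounds

In this section schemes are plain and $\|X_0\|_F=1$. Each mode obeys
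$$x_{t+1}=(1-\eta_t\mu)x_t+\eta_t\mu\nu_t.\tag{5}$$
So $x_t$ is a convex combination of $x_0,\nu_0,\dots,\nu_{t-1}$, and in particular $[\![x_T]\!]\le1+[\![\boldsymbol\nu]\!]$. For $s<t<T$, the weight of $\nu_s$ in $x_t$ is
$$K(\mu)_{ts}=\mu\eta_s\prod_{s<i<t}(1-\mu\eta_i).$$
In matrix form, $K(\mu)=I-(I+\mu F)^{-1}$.

**Lemma 2 (stability).** *If $\|A\|+\|K(\mu)G\|\le\Lambda<1/\alpha$ for all $\mu\in[0,2]$, then $[\![\boldsymbol\delta]\!]\le\alpha\sqrt T/(1-\alpha\Lambda)$.*

*Proof.* In each mode $\boldsymbol v=\boldsymbol x+A\boldsymbol\delta$, so $\|\boldsymbol v\|\le\sqrt T|x_0|+\Lambda\|\boldsymbol\delta\|$. Hence $[\![\boldsymbol\delta]\!]\le\alpha(\sqrt T+\Lambda[\![\boldsymbol\delta]\!])$. ∎

We next build output weights for an arbitrary schedule. Fix $\lambda>0$ and real numbers $c_1,\dots,c_m$ with sum $1$. Put $\phi=\lambda/(\lambda+\mu)$ and $\theta_t=1/(1+\eta_t\lambda)$. Let $Z_t$ be independent auxiliary variables with $\Pr[Z_t=j]=\theta_t(1-\theta_t)^j$ for $j\ge0$, and let $S_t=\sum_{s<t}Z_s$. Define
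$$R_t(\mu)=\sum_{i=1}^mc_i\,\mathbb E\big[\phi^{\,i-S_t}1_{S_t<i}\big],\qquad \tilde w_t(\mu)=\mu\eta_tR_{t+1}(\mu).$$
The output weights are $h_t=\sum_ic_i\Pr[S_t<i\le S_{t+1}]$ for $t<T$, and $h_T=R_T(0)$.

**Lemma 3 (output).** *In each mode, the output $y=\sum_{t\le T}h_tx_t$ equals*
$$y=R_0(\mu)x_0+\big(R_T(0)-R_T(\mu)\big)x_T+\tilde{\boldsymbol w}(\mu)^\top\boldsymbol\nu.\tag{6}$$
*In particular $y=x_0$ when $\mu=0$. Moreover,*
$$|R_t(\mu)|\le\|\boldsymbol c\|_1\Pr[S_t<m],\qquad\Pr[S_T<m]\le2^m\prod_{t<T}(1+\eta_t\lambda/2)^{-1}.\tag{7}$$

*Proof.* Since $(1-\eta_t\mu)\theta_t=1-(1-\theta_t)/\phi$, a geometric sum gives, for $i\ge1$,
$$\phi^i=\Pr[Z_t\ge i]+(1-\eta_t\mu)\,\mathbb E\big[\phi^{\,i-Z_t}1_{Z_t<i}\big].$$
Conditioning on $S_t$ yields
$$R_t=h_t+(1-\eta_t\mu)R_{t+1}.\tag{8}$$
Together with (5), this gives $R_{t+1}x_{t+1}=R_tx_t-h_tx_t+\tilde w_t\nu_t$. Summing over $t<T$ proves (6).

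The first bound in (7) holds because $0<\phi\le1$. The second is Markov's inequality for $2^{-S_T}$, with $\mathbb E2^{-Z_t}=(1+\eta_t\lambda/2)^{-1}$. ∎

**Lemma 4 (compensation).** *Let $0<\beta<1$, and let $H\succeq I$ have all pivots at most $\beta^{-2}$. Then some strictly lower triangular $A$ has $\|A\|\le1/\beta$ and $\|H^{1/2}G\|\le2/\beta$.*

*Proof.* With $P$ as in (P3), let $B=P^{-1}\operatorname{diag}(\beta\sqrt{d_t})$. It is lower triangular with diagonal $\beta$, and $B^\top B\preceq B^\top HB\preceq I$. Put
$$A=\beta^{-1}(\beta I-B)(I-\beta B)^{-1},\qquad\text{so that}\qquad G=\frac{1-\beta^2}\beta B(I-\beta B)^{-1}.$$
Then $A$ is strictly lower triangular. For every $\boldsymbol z$,
$$\|(I-\beta B)\boldsymbol z\|^2-\|(\beta I-B)\boldsymbol z\|^2=(1-\beta^2)(\|\boldsymbol z\|^2-\|B\boldsymbol z\|^2)\ge0,$$
which gives the first bound. The second follows from $\|H^{1/2}B\|\le1$ and $\|(I-\beta B)^{-1}\|\le1/(1-\beta)$. ∎

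Lemma 4 needs a bound on every pivot. The next lemma chooses the averaging rates so that a bound on their product suffices. This is what makes the constants sharp.

**Lemma 5 (pacing).** *Let $T$ be large in terms of $\alpha$, and put $\kappa=1/\log T$ and $\ell'=(1-\kappa)\ell-7\kappa$. Fix $\lambda$, $\boldsymbol c$, a number $\varepsilon>0$ and a set $\mathcal M\subset(0,2]$. Suppose $H_2\succeq0$ depends continuously on $\boldsymbol\eta\in[0,\kappa^3]^T$ and satisfies, for every such $\boldsymbol\eta$:*

1. *$(H_2)_{tt}=0$ whenever $\eta_t=0$;*
2. *$\tilde{\boldsymbol w}(\mu)\tilde{\boldsymbol w}(\mu)^\top\preceq\varepsilon^2H_2$ for all $\mu\in\mathcal M$;*
3. *$\log\det(I+H_2)\le2\ell'T$.*

*Then one plain scheme satisfies, on every network whose nonzero eigenvalues lie in $\mathcal M$,*
$$\operatorname{err}\le\sup_{\mathcal M}|R_0|+\frac{6\sqrt T}\kappa\Big(\varepsilon+\|\boldsymbol c\|_12^m(1+\kappa^3\lambda/2)^{-\kappa T}\Big).$$

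*Proof.* **Step 1: a cheap bound on the network feedback.** Write $K=K(\mu)$ and set
$$H_1=K(2)^\top K(2)+\int_0^2\big[K^\top K+(K-K^2)^\top(K-K^2)\big]\frac{d\mu}\mu .$$
We have $\mu\,\partial_\mu K=K-K^2$, so
$$\big|\partial_\mu\|K\boldsymbol z\|^2\big|\le\frac{\|K\boldsymbol z\|^2+\|(K-K^2)\boldsymbol z\|^2}{\mu}.$$
Integrating from $\mu$ to $2$ shows that $K(\mu)^\top K(\mu)\preceq H_1$ for all $\mu\in[0,2]$.

Both $K$ and $K^2$ have entries in $[0,\mu\kappa^3]$ and row sums at most $1$. Hence $\|K\|_F^2\le T\mu\kappa^3$ and $\|K-K^2\|_F^2\le2T\mu\kappa^3$, which gives $\operatorname{tr}H_1\le8T\kappa^3$. The matrix $H_1$ is polynomial in $\boldsymbol\eta$. If $\eta_t=0$, then column $t$ of $K$ vanishes, so $(H_1)_{tt}=0$.

Let $H=I+H_1/\kappa^2+H_2$ and $\beta=\alpha(1+3\kappa)<1$. By (P2),
$$\log\det H\le2\ell'T+8\kappa T\le2(1-\kappa)T\log(1/\beta).\tag{9}$$

**Step 2: choosing the schedule.** Let $d_t(\boldsymbol\eta)$ be the pivots of $H$. Map each $\eta_t$ to the projection of $\eta_t+\beta^{-2}-d_t(\boldsymbol\eta)$ onto $[0,\kappa^3]$. This is a continuous self-map of a cube, so Brouwer's theorem gives a fixed point.

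At the fixed point no $\eta_t$ is zero, since otherwise $d_t=H_{tt}=1$ and the map would increase $\eta_t$. Therefore $d_t\le\beta^{-2}$ for all $t$, with equality whenever $\eta_t<\kappa^3$. All pivots are at least $1$, so (9) allows at most $(1-\kappa)T$ equalities. Thus $\eta_t=\kappa^3$ in at least $\kappa T$ rounds.

**Step 3: the error.** Use this schedule and take $A$ from Lemma 4. Then $\|K(\mu)G\|\le2\kappa/\beta$. Lemma 2 with $\Lambda=(1+2\kappa)/\beta$ gives $[\![\boldsymbol\delta]\!]\le\beta\sqrt T/\kappa$, and so
$$[\![\boldsymbol\nu]\!]\le[\![H^{1/2}\boldsymbol\nu]\!]\le2\sqrt T/\kappa,\qquad[\![\tilde{\boldsymbol w}^\top\boldsymbol\nu]\!]\le2\varepsilon\sqrt T/\kappa,\qquad[\![x_T]\!]\le3\sqrt T/\kappa .$$
Substitute these and (7) into (6). ∎

## Proof of Theorem 1

**Lower bound.** Let $m=\lceil2\sqrt{\ell T/\log T}\rceil$ and $n=8m$. Take $W=\rho J+(1-\rho)W_{\rm ring}$, where the ring has weights $(\frac14,\frac12,\frac14)$. The nonzero eigenvalues of $\mathcal L$ are $\rho+(1-\rho)\sin^2(\pi j/n)$ for $1\le j<n$.

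Use those with $m\le j<2m$. They lie in $[1/7,1]$, and consecutive ones differ by at least $s=(1-\rho)/(4m)$. Their reciprocals are at least as far apart, so
$$\sum_{l\le j}|\pi_{jl}|\le\sum_{l\le j}\frac{s^{-j}}{l!\,(j-l)!}=\frac{(2/s)^j}{j!}\le e^{2/s}.$$
Hence $\Theta=e^{O(m)}$. Since $\log(\Gamma T/m)=\frac12\log T+O(\log\log T)$, Lemma 1 gives
$$\log\frac1{\operatorname{err}}\le\frac{\ell T}m+\frac m2\log\frac{\Gamma T}m+O(m)=\Big(1+O\Big(\frac{\log\log T}{\log T}\Big)\Big)\sqrt{\ell T\log T}.$$

**Upper bound.** In Lemma 5 take $\mathcal M=[\rho,2]$, $\boldsymbol c=(0,\dots,0,1)$, and
$$\lambda=\frac{\log^6T}{\sqrt T},\qquad\vartheta=\log\frac\rho\lambda,\qquad m=\Big\lfloor\sqrt{2(\ell'-\kappa)T/\vartheta}\Big\rfloor,\qquad\varepsilon=e^{-m\vartheta}.$$
The weights $h_t$ are then nonnegative and sum to $1$. On $\mathcal M$ we have $\phi\le e^{-\vartheta}$, so $R_0=\phi^m\le\varepsilon$.

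Let $\boldsymbol z_j$ have entries $\eta_t\Pr[S_{t+1}=j]$, so that $\tilde{\boldsymbol w}(\mu)=\mu\sum_{j<m}\phi^{m-j}\boldsymbol z_j$. Put
$$H_2=4m\sum_{j<m}e^{2\vartheta j}\boldsymbol z_j\boldsymbol z_j^\top .$$
Continuity and condition 1 are clear, and condition 2 follows from Cauchy–Schwarz. Since $\|\boldsymbol z_j\|^2\le T/4$, (P2) gives, for large $T$,
$$\log\det(I+H_2)\le\vartheta m^2+m\log(2mT)\le2\ell'T .$$
This is condition 3.

For large $T$ we also have $2^m(1+\kappa^3\lambda/2)^{-\kappa T}\le2^m\exp(-\frac14\sqrt T\log^2T)\le\varepsilon$. Lemma 5 therefore gives $\operatorname{err}\le13\sqrt T\log T\cdot e^{-m\vartheta}$. Finally $\vartheta=\frac12\log T-O(\log\log T)$, so
$$m\vartheta=\Big(1-O\Big(\frac{\log\log T}{\log T}\Big)\Big)\sqrt{\ell T\log T}.\qquad∎$$

## Proof of Theorem 2

Lemma 1 with $m=D$ gives $\operatorname{err}=\Omega(\alpha^{T/D}T^{-(D+1)/2})$ for every scheme.

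For the upper bound, let $\mathcal M=\{\mu_1,\dots,\mu_D\}$ be the nonzero eigenvalues and let $\rho$ be the smallest. Take $\lambda=\exp(\log^2T)$, $m=D+1$, and
$$R_0(\mu)=\phi^{D+1}\prod_j\Big(1-\frac\mu{\mu_j}\Big)=\phi\prod_j\Big(\phi-\frac\lambda{\mu_j}(1-\phi)\Big).$$
This vanishes on $\mathcal M$. Its coefficients $\boldsymbol c$ as a polynomial in $\phi$ sum to $1$, and $\|\boldsymbol c\|_1\le(1+2\lambda/\rho)^D=e^{o(T)}$. By (7), $\|\tilde{\boldsymbol w}(\mu)\|^2\le T\|\boldsymbol c\|_1^2$. Put
$$\varepsilon=\sqrt{2T}\,\|\boldsymbol c\|_1e^{-\ell'T/D},\qquad H_2=\varepsilon^{-2}\sum_j\tilde{\boldsymbol w}(\mu_j)\tilde{\boldsymbol w}(\mu_j)^\top .$$
Continuity and conditions 1 and 2 of Lemma 5 are immediate. For large $T$, (P2) gives $\det(I+H_2)\le(1+\frac12e^{2\ell'T/D})^D\le e^{2\ell'T}$, which is condition 3.

Since $(1+\kappa^3\lambda/2)^{-\kappa T}=e^{-(1-o(1))T\log T}$, Lemma 5 gives $\operatorname{err}\le e^{-(\ell/D-o(1))T}$. ∎

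## Proof of Theorem 3

**Stability.** On the closed unit disc $\operatorname{Re}u\ge0$, so $b$ is analytic there and $|b|\le1$. Hence $|a|\le1/\beta$. The generating series of $G$ is
$$g=1-a=\frac{1-\beta^2}{\beta(1/b-\beta)},\qquad|g|\le\frac2\beta .$$
Also $\beta=\theta^m/(1+r)\ge1-3r/2$.

On the unit circle write $u=i\omega$, so that $|1-z|=2/\sqrt{1+\omega^2}$. Then
$$|1/b-\beta|=|1+ir\omega-\beta e^{-i\psi}|,\qquad\psi=2m\arctan(p\omega),\qquad|\psi|\le r|\omega|/2 .$$
The number $1+ir\omega-\beta e^{-i\psi}$ has real part at least $1-\beta$. Its imaginary part has modulus at least $r|\omega|/2\ge(1-\beta)|\omega|/3$. It follows that $|g|\le3|1-z|/\beta$.

The series of $K(\mu)$ is $\eta\mu z/(1-(1-\eta\mu)z)$, and $|1-z|\le2|1-(1-\eta\mu)z|$ on the circle. By (P4), $\|K(\mu)G\|\le12\eta/\beta=r/(2\beta)$. Since $\beta-\alpha(1+r/2)\ge r$, Lemma 2 gives
$$[\![\boldsymbol\delta]\!]\le\beta\sqrt T/r,\qquad[\![\boldsymbol\nu]\!]\le2\sqrt T/r .$$

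**Output.** Apply Lemma 3 with $\boldsymbol c=(0,\dots,0,1)$ and $\eta\lambda=2p/(1-p)$. Then $\theta_t=\theta$, and the weights $h_t$ are those of Algorithm 1. Let $P_T=\Pr[S_T<m]$. From (7) and $p\le1/12$, for $\mu\ge\rho$,
$$P_T\le2^me^{-pT},\qquad R_0(\mu)\le\Big(\frac{53p}{r\rho}\Big)^m,\qquad0\le R_T(0)-R_T(\mu)\le P_T .$$

Extend $\tilde w_t$ to all $t\ge0$ by the same formula. Since $\Pr[S_{t+1}=j]=\binom{t+j}j\theta^{t+1}(1-\theta)^j$, this sequence is $\theta^t$ times a polynomial in $t$ of degree less than $m$. The series $g=\sum_jg_jz^j$ has a zero of order $m$ at $\theta$, so $\sum_{t\ge s}g_{t-s}\tilde w_t=0$ for every $s$. Therefore
$$(G^\top\tilde{\boldsymbol w})_s=-\sum_{t\ge T}g_{t-s}\tilde w_t .$$
The $\tilde w_t$ are nonnegative. Summing the untruncated form of (8) over $t\ge T$ gives $\sum_{t\ge T}\tilde w_t=P_T-R_T(\mu)\le P_T$. Hence $\|G^\top\tilde{\boldsymbol w}\|\le2P_T/\beta$ by (P4).

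Now (6) gives $\operatorname{err}\le(53p/(r\rho))^m+P_T(1+4\sqrt T/r)$, which implies the stated bound. The average is preserved because $y=x_0$ when $\mu=0$. ∎

## Proof of Proposition 1

**(a)** Let $\epsilon=\operatorname{err}(\mathcal S,W)$. Take $N=2$ and start every worker at $(1,0)$. In round $t$, worker $i$ compresses $(v',v)$ with error $(0,\alpha s_t\chi_iv')$. Here the $s_t$ are signs of our choice, and $\chi$ is an eigenvector with $\|\chi\|_\infty=1$. The first coordinate stays equal to $1$.

By (1), the choice $\chi=\mathbf 1$ gives $\alpha\|\boldsymbol k'\|_1\le\epsilon$. A nonzero eigenvalue gives $\alpha\|G^\top\boldsymbol w+\boldsymbol k'\|_1\le\epsilon\sqrt n$. For DeepSqueeze, $(G^\top\boldsymbol w)_t=w_t-w_{t+1}$ with $w_T=0$. Using (2),
$$1-2\epsilon\le T\|\boldsymbol w\|_\infty\le T\|G^\top\boldsymbol w\|_1\le2T\sqrt n\,\epsilon/\alpha .$$
This implies the claim.

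**(b)** Suppose the averages tend to $0$ along a sequence of horizons $T$. Draw $t$ uniformly from $\{1,\dots,T-3\}$, and take all limits in probability along that sequence.

Since $|f'(x)|\ge|x-1|/2$, each of $\overline x_t,\overline x_{t+1},\overline x_{t+2}$ tends to $1$. The mean obeys
$$\overline x_{t+1}-\overline x_t=-\gamma\Big(\overline x_t-1+\tfrac14|x_t^{(1)}-1|+\tfrac14|x_t^{(2)}-1|\Big),$$
so $x_t^{(i)}$ and $x_{t+1}^{(i)}$ tend to $1$ for both workers. The update
$$x_{t+1}^{(1)}=x_t^{(1)}-\gamma f'(x_t^{(1)})+\tfrac\eta2\big(q_t^{(2)}-q_t^{(1)}\big)$$
then forces $q_t^{(1)}-q_t^{(2)}\to0$.

With probability $\alpha^2(1-\alpha^2)^2$, worker 1 transmits exactly in rounds $t-1$ and $t$, and the compressor of worker 2 returns $0$ in round $t$. On this event $q_t^{(1)}-q_t^{(2)}=x_t^{(1)}-\gamma f'(x_t^{(1)})$, which tends to $1$. This is a contradiction. ∎

## Proof of Corollary 1

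Let $X^j$ hold the models before outer step $j$, and let $\mathcal G^j$ hold the minibatch gradients. Put
$$S=\sum_{j<M}\mathbb E\|\nabla f(\overline{\boldsymbol x}^j)\|^2,\qquad Z=\frac{L^2}n\sum_{j<M}\mathbb E\|X^j(I-J)\|_F^2 .$$
Averaging preserves the mean, so the descent lemma with step $1/L$ gives
$$S\le2Lf_0+Z+\frac{M\sigma^2}{nB}.$$
Smoothness and the two variance bounds give
$$\frac1n\sum_{j<M}\mathbb E\|\mathcal G^j\|_F^2\le M(\sigma^2+3\zeta^2)+3Z+3S .$$

Let $\epsilon=1/(5T^2)$. Each averaging call multiplies the root mean square norm by at most $1+\epsilon$, and $(1+\epsilon)^{2M}\le2$. So every input to a call has mean square norm at most $2ML^{-2}\sum_{j<M}\mathbb E\|\mathcal G^j\|_F^2$. By Theorem 3,
$$Z\le2\epsilon^2M^2\big(M(\sigma^2+3\zeta^2)+3Z+3S\big).$$
Since $2\epsilon^2M^2\le1/(12T^2)$, we get $Z\le M(\sigma^2+3\zeta^2)/(9T^2)+S/3$. Therefore
$$\frac SM\le\frac{3Lf_0}M+\frac{3\sigma^2}{2nB}+\frac{\sigma^2+3\zeta^2}{6T^2}.$$
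The corollary follows from $M\ge T/(2B)$ and the choice of $B$. ∎
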